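# Sharp Weights for Isotonic Regression Estimators of Order Restricted Location Parameters Under Log-concave Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

Two location parameters $\theta_1\le\theta_2$ are estimated component-wise under squared error loss. The errors are independent and log-concave, with known means and variances but unknown shapes. We determine exactly which weights make isotonic regression dominate the best location equivariant estimators (BLEEs) for all such errors. The exponential distribution and its reflection are least favourable at every variance ratio. The usual weights $1/\sigma_i^2$ fail whenever $\sigma_1\ne\sigma_2$. The weights $1/\sigma_i^3$ always improve both components and, up to a constant factor, no other function of the standard deviation does. For three parameters there are variances for which no weights work. For the means of two random samples, the usual weights improve both components for all log-concave populations if, and only if, each sample has at least two observations.

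**Keywords:** BLEE; Isotonic regression; Least favourable distribution; Log-concavity; Mixed estimators; Squared error loss.

## 1. Introduction

Suppose that
$$X_i=\theta_i+Z_i,\qquad i=1,2,\tag{1.1}$$
where $Z_1$ and $Z_2$ are independent and $Z_i$ has a log-concave probability density function (pdf) with mean $0$ and known variance $\sigma_i^2$. A known non-zero mean can be subtracted beforehand. The parameter $\underline\theta=(\theta_1,\theta_2)$ lies in $\Theta_0=\{\underline\theta:\theta_1\le\theta_2\}$, and an estimator $\delta$ of $\theta_i$ has risk $R_i(\underline\theta,\delta)=E_{\underline\theta}(\delta-\theta_i)^2$. The BLEE of $\theta_i$ is $X_i$, with risk $\sigma_i^2$.

The isotonic regression of $(X_1,X_2)$ with weights $(\omega_1,\omega_2)$ is
$$\delta_{1,\alpha}=X_1-(1-\alpha)(X_1-X_2)_+,\qquad \delta_{2,\alpha}=X_2+\alpha(X_1-X_2)_+,\tag{1.2}$$
where $\alpha=\omega_1/(\omega_1+\omega_2)$; see Barlow et al. (1972). As is customary for these mixed estimators, we allow any real $\alpha$.

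For normal errors, Lee (1981) proved that the weights $\omega_i=\sigma_i^{-2}$ improve every component. Kelly (1989) strengthened this to stochastic dominance, and Hwang and Peddada (1994) treated elliptically symmetric models. Exponential errors were studied by Pal and Kushary (1992) and Misra and Singh (1994). Kubokawa and Saleh (1994) improved on the BLEE for independent log-concave errors, and Garg and Misra (2021) extended their method to dependent errors. Garg and Misra (2022) found admissible and dominating estimators within classes such as (1.2), under monotonicity conditions on a general bivariate pdf.

Outside symmetric models, these improvements are computed from a completely specified pdf. This is a real restriction. The formula in Example 3.2.3 of Garg and Misra (2022) shows that a weight suited to normal errors can increase the risk for exponential errors with the same variances. We therefore ask which weights are safe for *every* pair of log-concave errors with the given variances. We know of no earlier study of this question. Our answers are as follows.

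1. A weight is safe for estimating $\theta_2$ if, and only if, it is safe for exponential errors. So the constant in that example is the minimum over the whole log-concave class (Theorem 3.1.1).
2. The rule $\omega_i\propto\sigma_i^{-3}$ is the only rule of the form $\omega_i=\omega(\sigma_i)$ that is safe for both components (Theorem 3.2.1).
3. For three or more parameters, safe weights need not exist (Theorem 3.3.1).
4. For two sample means, Lee's theorem holds for all log-concave populations exactly when both sample sizes are at least $2$ (Theorem 4.2.1).

The proofs compare distribution functions through their sign changes. This technique is classical (Karlin and Novikoff (1963), Barlow and Proschan (1975)). Eskenazis et al. (2018) and Grechuk and Zabarankin (2026) use crossing arguments in extremal problems for a single distribution under moment constraints. Here two distributions vary, and the comparison exponential is allowed to change its variance at an explicit cost.

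Section 2 collects known facts. Section 3 deals with weights that depend only on the variances, and Section 4 with sample means.

## 2. Notation, Definitions and Auxiliary Results

We write:

- $x_+=\max\{x,0\}$, and $E[W;A]=E[WI_A]$;
- $\mathcal L(\sigma)$ for the class of random variables with a log-concave pdf, mean $0$ and variance $\sigma^2$;
- $\eta,\eta_0,\eta_1,\dots$ for standard exponential variables, independent of each other and of the other variables in use.

"Dominates", "increasing" and "decreasing" are meant in the non-strict sense.

**Definition 2.1** A member of $\mathcal L(\sigma)$ is *regular* if its pdf is smooth, positive on $\Re$, and $O(e^{-\epsilon x^2})$ for some $\epsilon>0$.

The next three properties are standard; see Saumard and Wellner (2014) for background.

**P1.** Log-concave variables have all moments, and sums of independent log-concave variables are log-concave. If $S$ is log-concave, so are its distribution function (df) and the functions $T_0(t)=P(S>t)$, $T_1(t)=E(S-t)_+$ and $T_2(t)=E(S-t)_+^2$. Since $T_2'=-2T_1$ and $T_2''=2T_0$,
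$$T_0T_2\le 2T_1^2.\tag{2.1}$$

**P2.** The function $\Lambda=-\log T_0$ is convex, and $\Lambda(S)$ is standard exponential. Hence $S$ has the distribution of $g(\eta)$ for a strictly increasing concave function $g$.

**P3.** On a suitable probability space, each member of $\mathcal L(\sigma)$ is a mean-square limit of regular members. To see this, convolve its pdf with the $N(0,\epsilon)$ pdf, multiply by $e^{-\epsilon x^2}$, and restore the total mass, mean and variance. Then let $\epsilon\to0$ in the quantile coupling.

**Proposition 2.1** (Efron (1965)) If $U$ and $V$ are independent and log-concave, then $E[U\mid U+V=s]$ is increasing in $s$.

Let $S=U+V$ and $EU=0$. Two increasing functions of $S$ have non-negative covariance, both unconditionally and given $S>t$. So Proposition 2.1 gives, whenever $P(S>t)>0$,
$$0\le E[U\mid S>t]\;E[S-t\mid S>t]\le E[U(S-t)\mid S>t].\tag{2.2}$$

## 3. Isotonic Regression Estimators With Weights Depending Only on the Variances

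The map $(X_1,X_2)\mapsto(-X_2,-X_1)$ preserves model (1.1) and the order restriction. It interchanges the two estimation problems and replaces $\alpha$ by $1-\alpha$. It is therefore enough to study $\theta_2$. Put
$$U=-Z_2,\quad V=Z_1,\quad S=U+V,\quad a=\sigma_2,\quad b=\sigma_1,\quad r=a/b,\quad \lambda=\theta_2-\theta_1 .$$
Then $\delta_{2,\alpha}-\theta_2=-U+\alpha(S-\lambda)_+$. If $P(S>\lambda)=0$, the risk is $a^2$. Otherwise,
$$R_2(\underline\theta,\delta_{2,\alpha})-a^2=\alpha\{\alpha-2\alpha_2(\lambda)\}\,E(S-\lambda)_+^2,\qquad 
\alpha_2(\lambda)=\frac{E[U(S-\lambda)_+]}{E(S-\lambda)_+^2}.\tag{3.1}$$

### 3.1. The Least Favourable Log-concave Errors

For independent log-concave errors, the conclusion of Lemma 3.2.1(a) of Garg and Misra (2022) holds without further conditions.

**Lemma 3.1.1** The function $\alpha_2(\lambda)$ is non-negative and increasing where it is defined. Consequently, $\delta_{2,\alpha}$ dominates $X_2$ on $\Theta_0$ if, and only if, $0\le\alpha\le2\alpha_2(0)$.

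*Proof.* Let $K(\lambda)=E[U(S-\lambda)_+]$, so that $K'(\lambda)=-E[U;S>\lambda]$. By (2.2), $0\le-K'T_1\le KT_0$. Using (2.1),
$$T_2^2\,\alpha_2'=K'T_2+2KT_1\ge K\left(2T_1-T_0T_2/T_1\right)\ge0 .$$
The last assertion follows from (3.1). ∎

It remains to minimize $\alpha_2(0)$ over $U\in\mathcal L(a)$ and $V\in\mathcal L(b)$. Define
$$p(r)=\frac{e^{r-1}}{(1+r)^2},\qquad q(r)=(2+2r-r^2)\,p(r),\qquad 0<r\le1,$$
and $p(r)=1-q(1/r)$, $q(r)=1-p(1/r)$ for $r>1$. Set
$$C(r)=\frac{q(r)}{p(r)},\qquad m(r)=\frac{r^2}{r^2+C(r)}.\tag{3.2}$$
In particular, $2m(r)=r^2/(1+r)$ for $r\le1$. The value of $\alpha_2(0)$ in part (a) below is the one found in Example 3.2.3 of Garg and Misra (2022); see also Misra and Singh (1994).

**Lemma 3.1.2** **(a)** If $U=a(1-\eta_1)$ and $V=b(\eta_2-1)$, then $E[US_+]=a^2p(r)$, $E[VS_+]=b^2q(r)$ and $\alpha_2(0)=m(r)$.

**(b)** For all $r>0$,
$$0<p(r)\le\tfrac12,\qquad 0<q(r)\le\tfrac34,\qquad 2\le C(r)\le3,\qquad |rC'(r)/C(r)|\le\tfrac14 .$$
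Also $C(1)=3$ and $C'(1)=0$.

*Proof.* (a) Let $r\le1$. Then $U\le b$, so $E[S_+^k\mid U]=k!\,b^ke^{U/b-1}$ for $k=1,2$. The formulas follow from $Ee^{U/b}=e^r/(1+r)$, $E[Ue^{U/b}]=are^r/(1+r)^2$ and $ES_+^2=E[US_+]+E[VS_+]$. For $r>1$, apply this to the pair $(-V,-U)$ and use $S_+=S+(-S)_+$.

(b) On $(0,1]$,
$$p'(s)=-p(s)\frac{1-s}{1+s},\qquad q'(s)=-s^2p'(s).$$
So $p$ decreases from $1/e$ to $1/4$ there, and $q$ increases from $2/e$ to $3/4$. This gives the bounds on $p$ and $q$ for all $r$.

For $r\le1$, we have $C(r)=2+2r-r^2\in[2,3]$ and $rC'/C=2r(1-r)/C\in[0,\frac14]$.

For $r=1/s\ge1$, the function $C=(1-p(s))/(1-q(s))$ increases in $s$ from $(e-1)/(e-2)>2$ to $3$, and
$$\left|\frac{rC'(r)}{C(r)}\right|=\frac{s(1-s)}{1+s}\left[\frac{p(s)}{1-p(s)}+\frac{s^2p(s)}{1-q(s)}\right].$$
The first term in the bracket is at most $1$. The second is at most $4s^2/(1+s)^2\le s$. Hence the right side is at most $s(1-s)\le\frac14$. Both one-sided derivatives of $C$ vanish at $1$. ∎

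For $0<c<1$ and independent $U,V$ with mean zero, define
$$J_c(U,V)=E[U(U+V)_+]-c\,E(U+V)_+^2 .$$
The next lemma is the main step. It replaces $V$ by an exponential variable, possibly with a different variance.

**Lemma 3.1.3** Let $U\in\mathcal L(a)$ and $V\in\mathcal L(b)$ be independent, with $V$ regular. Then there is an $s>0$ such that
$$J_c(U,V)\ge J_c\big(U,s(\eta-1)\big)+c\,(s^2-b^2)_+ .$$

*Proof.* Let $f$ and $F$ be the pdf and df of $-U$. We have $J_c(U,V)=-E\Phi(V)$, where $\Phi(y)=cE(U+y)_+^2-E[U(U+y)_+]$. Its derivative is
$$\Gamma(y)=\Phi'(y)=\int_{-\infty}^y\{2cF(t)+tf(t)\}\,dt .$$
Note that $\Gamma(y)\to0$ as $y\to-\infty$, and $\Gamma(y)-2cy\to0$ as $y\to\infty$.

*Step 1: the shape of $\Gamma$.* Let $\kappa=2c\pi$ with $0\le\pi\le1$. In the interior of the support of $f$,
$$\frac{\Gamma'(y)-\kappa}{f(y)}=y+2c\left\{(1-\pi)\frac{F(y)}{f(y)}-\pi\,\frac{1-F(y)}{f(y)}\right\},$$
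which is strictly increasing by P1. To the left of the support $\Gamma'-\kappa=-\kappa\le0$, and to the right $\Gamma'-\kappa=2c-\kappa\ge0$. Thus, for each $\kappa\in[0,2c]$, the function $\Gamma(y)-\kappa y$ first decreases and then increases. It is not constant in any neighbourhood of $0$.

*Step 2: crossing points.* Let $\Lambda(y)=-\log P(V>y)$. This function is positive, convex and not affine, so $\Lambda(0)<E\Lambda(V)=1$ by Jensen's inequality. Hence
$$\frac{\Lambda(y)-1}{y}=\frac{\Lambda(y)-\Lambda(0)}{y}-\frac{1-\Lambda(0)}{y}$$
is continuous and strictly increasing on each half-line. It maps $(-\infty,0)$ onto $(0,\infty)$ and, by regularity, $(0,\infty)$ onto $\Re$. For each $s>0$, the equation $\Lambda(y)=1+y/s$ therefore has exactly two roots $y_1(s)<0<y_2(s)$, both continuous in $s$.

Put
$$\Delta_s(y)=P(s(\eta-1)>y)-P(V>y)=e^{-(1+y/s)_+}-e^{-\Lambda(y)}.$$
Then $\Delta_s\le0$ on $[y_1,y_2]$ and $\Delta_s\ge0$ elsewhere. Also $\int\Delta_s(y)\,dy=0$ and $\int y\Delta_s(y)\,dy=(s^2-b^2)/2$.

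*Step 3: the choice of $s$.* Let $\kappa(s)$ be the slope of the chord of $\Gamma$ between $y_1(s)$ and $y_2(s)$. It is continuous in $s$. As $s\to0$, we have $y_1\to0$ and $y_2\to\infty$, so $\kappa(s)\to2c$. As $s\to\infty$, we have $y_1\to-\infty$ while $y_2$ stays bounded, so $\kappa(s)\to0$. We can thus choose $s$ as follows:

- if $0\le\kappa(b)\le2c$, take $s=b$;
- if $\kappa(b)<0$, take $s<b$ with $\kappa(s)=0$;
- if $\kappa(b)>2c$, take $s>b$ with $\kappa(s)=2c$.

In each case $\kappa(s)\in[0,2c]$ and $\kappa(s)(s^2-b^2)/2=c(s^2-b^2)_+$.

Let $\ell$ be the affine function that agrees with $\Gamma$ at $y_1(s)$ and $y_2(s)$. By Step 1, $\Gamma-\ell$ is non-positive on $[y_1,y_2]$ and negative somewhere in this interval. It is therefore non-negative outside it. So $(\Gamma-\ell)\Delta_s\ge0$, and
$$J_c(U,V)-J_c\big(U,s(\eta-1)\big)=\int\Gamma\Delta_s\ge\int\ell\,\Delta_s=c(s^2-b^2)_+ .\qquad∎$$

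**Theorem 3.1.1** Fix $\sigma_1,\sigma_2>0$ and let $r=\sigma_2/\sigma_1$. Let $Z_1\in\mathcal L(\sigma_1)$ and $Z_2\in\mathcal L(\sigma_2)$ range over all independent pairs.

**(a)** We always have $m(r)\le\alpha_2(0)\le1-m(1/r)$. The lower bound is attained by $Z_i=\sigma_i(\eta_i-1)$, and the upper bound by $Z_i=\sigma_i(1-\eta_i)$.

**(b)** The estimator $\delta_{2,\alpha}$ dominates $X_2$ for all these errors if, and only if, $0\le\alpha\le2m(r)$.

**(c)** The estimator $\delta_{1,\alpha}$ dominates $X_1$ for all these errors if, and only if, $0\le1-\alpha\le2m(1/r)$.

*Proof.* Let $c=m(r)$, so that $(1-c)a^2=cb^2C(r)$. The lower bound in (a) says that $J_c(U,V)\ge0$. By P3, we may assume that $U$ and $V$ are regular.

Lemma 3.1.3 replaces $V$ by some $V'=b'(\eta_2-1)$. Next, the identity $x_+=x+(-x)_+$ gives
$$J_c(U,V')=J_{1-c}(-V',-U)+(1-c)\operatorname{Var}U-c\operatorname{Var}V'.$$
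Apply the lemma to the pair $(-V',-U)$ with $1-c$ in place of $c$, and then use the same identity in reverse. This replaces $U$ by some $U'=a'(1-\eta_1)$. Since $(a'^2-a^2)_++a^2-a'^2=(a^2-a'^2)_+$, we obtain
$$J_c(U,V)\ge J_c(U',V')+(1-c)(a^2-a'^2)_++c(b'^2-b^2)_+ .$$

Put $x=a'^2/a^2$, $y=b'^2/b^2$ and $\rho=a'/b'=r\sqrt{x/y}$. By Lemma 3.1.2(a), the right side equals $cb^2\{C(r)F_1-F_2\}$, where
$$F_1=xp(\rho)+(1-x)_+,\qquad F_2=yq(\rho)-(y-1)_+ .$$
We claim that
$$F_1\ge p(\rho)\max\{x,2-x\},\qquad F_2\le q(\rho)\,e^{-|\log y|/8}.\tag{3.3}$$
The first bound follows from $p\le\frac12$. The second is clear for $y\le1$. For $y>1$, the bound $q\le\frac34$ gives $F_2/q(\rho)\le1-(y-1)/3\le y^{-1/3}$, which suffices.

If $x\le\frac12$, then $2\le C\le3$ and (3.3) give
$$C(r)F_1\ge3p(\rho)\ge q(\rho)\ge F_2 .$$

If $x>\frac12$, then $\max\{x,2-x\}\ge e^{|\log x|/8}$. This is clear for $x\ge1$, and on $[\frac12,1]$ it follows from the endpoint values and the convexity of $x^{-1/8}$. Lemma 3.1.2(b) also gives
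$$|\log C(\rho)-\log C(r)|\le\tfrac18\big(|\log x|+|\log y|\big).$$
Hence $C(r)F_1\ge C(\rho)p(\rho)e^{-|\log y|/8}\ge F_2$.

Thus $J_c(U,V)\ge0$ in both cases. Interchanging $U$ and $V$ gives the upper bound in (a), and Lemma 3.1.2(a) shows that both bounds are attained. Part (b) follows from Lemma 3.1.1, and (c) follows by reflection. ∎

We add two remarks on the scope of the theorem.

- Garg and Misra (2022) also allow $X_1$ to be replaced by $X_1-\beta$ before pooling. This changes $\lambda$ to $\lambda+\beta$ in (3.1). For $r\le1$, no such shift enlarges the range in (b), because exponential errors then have $\alpha_2(t)=m(r)$ for all $t\ge0$.
- Some shape condition is needed. If $U$ is bounded and $P(V>t)$ is of order $t^{-3}$, then $\alpha_2(\lambda)\to0$ as $\lambda\to\infty$, and no $\alpha>0$ gives dominance.

### 3.2. Weights That Improve Both Components

Call positive weights *safe* for given standard deviations if each component of the isotonic regression dominates the corresponding $X_i$, for all independent errors $Z_i\in\mathcal L(\sigma_i)$. By Theorem 3.1.1, $(\omega_1,\omega_2)$ is safe if, and only if,
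$$1-2m(1/r)\le\frac{\omega_1}{\omega_1+\omega_2}\le2m(r),\qquad r=\sigma_2/\sigma_1.\tag{3.4}$$

**Theorem 3.2.1** **(a)** The weights $\omega_i=\sigma_i^{-2}$ are safe if, and only if, $\sigma_1=\sigma_2$.

**(b)** Let $\omega:(0,\infty)\to(0,\infty)$ be any function. The weights $\omega_i=\omega(\sigma_i)$ are safe for all $\sigma_1,\sigma_2$ if, and only if, $\omega(\sigma)$ is a constant multiple of $\sigma^{-3}$.

*Proof.* (a) At $r=1$, both bounds in (3.4) equal $\frac12$. If $r<1$, then $\alpha=r^2/(1+r^2)>r^2/(1+r)=2m(r)$. The case $r>1$ follows by reflection.

(b) For $\omega_i=\sigma_i^{-3}$ we have $\alpha=r^3/(1+r^3)$. By (3.2), the inequality $\alpha\le2m(r)$ is equivalent to $C(r)\le r^2+2/r$. This holds because $C(r)\le3\le r^2+r^{-1}+r^{-1}$. Replacing $r$ by $1/r$ gives the other half of (3.4).

Conversely, $C(1)=3$ and $C'(1)=0$ show that both bounds in (3.4) equal $\frac12+\frac34(r-1)+o(r-1)$ as $r\to1$. Hence, uniformly over safe weights,
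$$\omega_1/\omega_2=1+3(r-1)+o(r-1).\tag{3.5}$$
Take $\sigma_1=\sigma$ and $\sigma_2=r\sigma$. Then (3.5) shows that $\omega$ is differentiable at every $\sigma$, with $\sigma\omega'(\sigma)=-3\omega(\sigma)$. ∎

**Example 3.2.1** The table evaluates (3.4), restricted to $0<\alpha<1$, to three decimals.

| $\sigma_2/\sigma_1$ | Safe values of $\alpha$ | $\alpha$ for $\sigma_i^{-3}$ | $\alpha$ for $\sigma_i^{-2}$ |
|---|---|---|---|
| 0.50 | (0, 0.167] | 0.111 | 0.200 |
| 0.75 | [0.248, 0.321] | 0.297 | 0.360 |
| 0.90 | [0.416, 0.426] | 0.422 | 0.448 |
| 1.00 | 0.500 only | 0.500 | 0.500 |

When the variances are equal, equal weights are safe even if the two errors have different shapes, and no other weights are.

### 3.3. Three or More Order Restricted Parameters

Now let $X_i=\theta_i+Z_i$ for $i=1,\dots,k$, with $\theta_1\le\dots\le\theta_k$. The isotonic regression minimizes $\sum\omega_i(X_i-y_i)^2$ over $y_1\le\dots\le y_k$. Each weight may depend on all the variances.

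**Theorem 3.3.1** Let $k\ge3$ and $(\sigma_1,\sigma_2,\sigma_3)=(1-\epsilon,1,1)$. For all sufficiently small $\epsilon>0$, no weights are safe.

*Proof.* Suppose that safe weights exist. Take a block of consecutive indices, and send the parameters on its left to $-\infty$ and those on its right to $+\infty$. For fixed errors, the estimates in the block eventually equal the isotonic regression of that block alone. By Fatou's lemma, the weights are safe for every block. We may thus take $k=3$. Applying (3.4) and (3.5) to the two adjacent pairs and rescaling, we get $\omega_2=\omega_3=1$ and $\omega_1=1+3\epsilon+o(\epsilon)$.

Take $\theta_1=\theta_2=\theta_3=0$ and $X_i=\sigma_i(\eta_i-1)$. The estimator of $\theta_3$ is
$$\max\left\{X_3,\ \frac{X_2+X_3}{2},\ \frac{\omega_1X_1+X_2+X_3}{\omega_1+2}\right\}.$$
Denote its risk by $R(\sigma_1,\omega_1)$.

Write $\eta_i=GD_i$, where $G=(\eta_1+\eta_2+\eta_3)/3$. Then $G$ is independent of $(D_1,D_2,D_3)$, with $EG=1$ and $EG^2=\frac43$. The pair $(D_3,D_2+D_3)$ is uniform on the triangle $0<u<v<3$.

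At $(\sigma_1,\omega_1)=(1,1)$ the estimator equals $GH-1$, where $H=\max\{D_3,(D_2+D_3)/2,1\}$. The df of $H$ is $x^2/3$ on $[1,\frac32]$ and $1-(1-x/3)^2$ on $[\frac32,3]$. Hence $EH=\frac{49}{36}$ and $EH^2=\frac{49}{24}$, so that
$$R(1,1)=\tfrac43\cdot\tfrac{49}{24}-2\cdot\tfrac{49}{36}+1=1 .$$
Moreover $P(H=1)=\frac13$, and
$$E[D_1;H=1]=\tfrac29\int_0^2(3-v)\min\{v,1\}\,dv=\tfrac{16}{27}.$$

Ties in the maximum have probability zero, and the loss is locally Lipschitz in $(\sigma_1,\omega_1)$ with an integrable constant. So $R$ is differentiable at $(1,1)$, with
$$\frac{\partial R}{\partial\sigma_1}=\tfrac23E[(G-1)(GD_1-1);H=1]=\tfrac{32}{243},\qquad
\frac{\partial R}{\partial\omega_1}=\tfrac23E[(G-1)G(D_1-1);H=1]=\tfrac{14}{243}.$$
Therefore $R(1-\epsilon,\omega_1)=1+\frac{10}{243}\epsilon+o(\epsilon)>\sigma_3^2$ for small $\epsilon$, a contradiction. ∎

## 4. Isotonic Regression Estimators Based on Two Sample Means

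In this section $X_i$ is the mean of $n_i$ independent observations from a log-concave population with mean $\theta_i$ and known variance $\tau_i^2$. The two samples are independent. Thus $\sigma_i^2=\tau_i^2/n_i$, and the usual weights $\omega_i=n_i/\tau_i^2$ give $\alpha=r^2/(1+r^2)$. We keep the notation of Section 3.

### 4.1. Two Inequalities for Log-concave Distributions

The first lemma turns the Stein identity of the exponential distribution (see Ley et al. (2017)) into an inequality for all log-concave distributions.

**Lemma 4.1.1** If $W\in\mathcal L(\sigma)$, then for every real $u$,
$$\big|E[W(W-u)_+]-\sigma^2P(W>u)\big|\le\sigma E[W;W>u].$$

*Proof.* By P3, we may assume that $W$ is regular, with pdf $f$. Let
$$N(u)=\sigma E[W+\sigma;W>u]-E[W(W-u)_+].$$
Then $N(u)\to0$ as $u\to\pm\infty$, and
$$N'(u)=E[W;W>u]-\sigma(u+\sigma)f(u),\qquad N''(u)=-(u+\sigma)\{f(u)+\sigma f'(u)\}.$$
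Clearly $N'\ge0$ on $(-\infty,-\sigma]$. Since $f'/f$ is decreasing, $N''$ changes sign at most once on $(-\sigma,\infty)$, from negative to positive. As $N'(u)\to0$ when $u\to\infty$, it follows that $N'$ changes sign at most once on $\Re$, from positive to negative. Hence $N\ge0$, which is the upper bound.

For the lower bound, apply the upper bound to $-W$ at $-u$, and use $E[W(W-u)_+]=\sigma^2+E[W(u-W)_+]$. ∎

**Lemma 4.1.2** If $S\in\mathcal L(\sigma)$ and $\mu=E[S\mid S>0]$, then $\mu^2\le\frac98\sigma^2$.

*Proof.* Let $P(S>0)=e^{-h}$. By P2, we may write $S=g(\eta)$ with $g$ strictly increasing and concave, and $g(h)=0$. Jensen's inequality gives $g(1)\ge0$, so $h\le1$.

The Cauchy–Schwarz inequality for $\operatorname{Cov}(S,I_{\{S>0\}})$ gives $\mu^2\le(e^h-1)\sigma^2$. Since $e^{3/4}-1<\frac98$, this settles the case $h\le\frac34$.

Now let $\epsilon=1-h\in[0,\frac14]$ and $u=-\log\epsilon\in(h,\infty]$. Put $g_0(t)=\min\{t,u\}-h$. Then $Eg_0(\eta)=0$ and
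$$\mu_0(\epsilon):=E[g_0(\eta)\mid\eta>h]=1-\epsilon e^{1-\epsilon},\qquad v_0(\epsilon):=Eg_0(\eta)^2=1-\epsilon^2+2\epsilon\log\epsilon .$$
Rescale $S$ so that $\mu=\mu_0(\epsilon)$. Then $d=g-g_0$ has integral zero against $e^{-t}$ on each of $(0,h)$ and $(h,\infty)$.

The function $d$ is concave on $(0,u)$ and vanishes at $h$, so $d(t)/(t-h)$ is decreasing there. This ratio cannot be positive throughout $(0,h)$, so $d\le0$ on $(h,u)$. Also, $d$ is increasing on $[u,\infty)$. Thus, on each of $(0,h)$ and $(h,\infty)$, the function $d$ either vanishes or changes sign once, from negative to positive. As $g_0$ is increasing, $E[g_0(\eta)d(\eta)]\ge0$. Therefore $\sigma^2\ge v_0(\epsilon)$.

It remains to check that $9v_0\ge8\mu_0^2$ on $[0,\frac14]$. For any $t>0$ we have $\epsilon\log\epsilon\ge\epsilon(1+\log t)-t$, and so
$$9v_0(\epsilon)-8\mu_0(\epsilon)^2\ge L_t(\epsilon):=9\{1-\epsilon^2+2\epsilon(1+\log t)-2t\}-8\mu_0(\epsilon)^2 .$$
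Since $\mu_0$ is positive and convex on $[0,\frac14]$, the function $L_t$ is concave. It is thus enough to evaluate it at the endpoints of three intervals. To two decimals:

| Interval | $t$ | $L_t$ at left end | $L_t$ at right end |
|---|---|---|---|
| [0, 0.07] | 0.05 | 0.10 | 0.13 |
| [0.07, 0.14] | 0.10 | 0.10 | 0.16 |
| [0.14, 0.25] | 0.20 | 0.11 | 0.32 |

All six values are positive. ∎

### 4.2. Dominance With the Usual Weights

**Theorem 4.2.1** Fix $n_1$ and $n_2$, and use the weights $\omega_i=n_i/\tau_i^2$.

**(a)** Suppose that $n_1\ge2$ and $n_2\ge2$. Then, for any two log-concave populations and for $i=1,2$,
$$R_i(\underline\theta,\delta_{i,\alpha})\le\tau_i^2/n_i\qquad\text{for all }\underline\theta\in\Theta_0 .$$
The inequality is strict whenever $P_{\underline\theta}(X_1>X_2)>0$.

**(b)** Suppose that $n_1=1$ or $n_2=1$. Then there are log-concave populations for which one of the two isotonic regression estimators has larger risk than the corresponding sample mean at every $\underline\theta\in\Theta_0$.

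*Proof.* (a) By reflection, it is enough to treat $i=2$. Rescale so that $b=1$ and $a=r$. Put
$$A=E[US\mid S>0],\quad B=E[VS\mid S>0],\quad \xi=E[U\mid S>0],\quad \mu=E[S\mid S>0],\quad z=\mu/\sqrt2 .$$
Then $\alpha_2(0)=A/(A+B)$, which is positive by Theorem 3.1.1. By (3.1) and Lemma 3.1.1, it suffices to show that $r^2/(1+r^2)<2\alpha_2(0)$, that is,
$$r^2B/A<2+r^2.\tag{4.1}$$
Theorem 3.1.1(a) gives $r^2B/A\le C(r)\le3$, which proves (4.1) for $r>1$. Assume from now on that $r\le1$.

The variable $U$ is a sum of independent, centred, log-concave terms with standard deviations at most $r/\sqrt2$. The same holds for $V$, with $1/\sqrt2$ in place of $r/\sqrt2$. Apply Lemma 4.1.1 to each such term $W$, conditionally on all the others, with $u=W-S$. Since $E[W;S>0]\ge0$, summing over the terms gives
$$A\ge r^2-\frac{r\xi}{\sqrt2},\qquad B\le1+\frac{\mu-\xi}{\sqrt2}.\tag{4.2}$$
By (2.2), $\xi\le A/\mu$. Inserting this in the first inequality of (4.2), and separately eliminating $\xi$ between the two inequalities, we get
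$$\frac{r^2}{A}\le1+\frac r{2z},\qquad B\le1-r+z+\frac Ar .\tag{4.3}$$

**Case I:** $z\le\frac12$.

By (2.1), $A+B\le2\mu^2=4z^2$. Hence $r^2B/A\le4z^2+2rz\le1+r$, and (4.1) holds.

**Case II:** $z>\frac12$.

By (4.3),
$$\frac{r^2B}{A}\le r+(1-r+z)\Big(1+\frac r{2z}\Big)=1+\frac r2+z+\frac{r(1-r)}{2z}.$$
The right side is increasing in $z\ge\frac12$, and Lemma 4.1.2 gives $z\le\frac34\sqrt{1+r^2}$. Using also $\sqrt{1+r^2}\ge(12+5r)/13$, we find
$$\frac{r^2B}{A}\le1+\frac r2+\frac{9+8r+r^2}{12\sqrt{1+r^2}}\le1+\frac r2+\frac{13(9+8r+r^2)}{12(12+5r)} .$$
Subtracting the last expression from $2+r^2$ leaves
$$\frac{15r(2r-1)^2+(161r^2-131r+27)}{12(12+5r)} .$$
This is positive because $131^2<4\cdot161\cdot27$. So (4.1) holds.

(b) By reflection, assume that $n_1=1$, and write $n=n_2$. Take two shifted exponential populations with variances chosen so that $r<1/\sqrt n$. Then
$$V=b(\eta_0-1),\qquad U=\frac a{\sqrt n}\sum_{j=1}^n(1-\eta_j)\le a\sqrt n<b .$$
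For $\lambda\ge0$ and $k=1,2$, it follows that $E[(S-\lambda)_+^k\mid U]=k!\,b^ke^{(U-\lambda)/b-1}$. Hence
$$2\alpha_2(\lambda)=\frac{E[Ue^{U/b}]}{b\,Ee^{U/b}}=\frac{r^2}{1+r/\sqrt n}<\frac{r^2}{1+r^2}=\alpha .$$
By (3.1), $\delta_{2,\alpha}$ has larger risk than $X_2$ for every $\lambda\ge0$. ∎

The proof of (a) does not require identically distributed observations. It applies to model (1.1), with the weights $\sigma_i^{-2}$, whenever each error is a sum of independent log-concave terms none of which carries more than half of its variance. We do not know whether (a) extends to three or more samples.
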